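# A Short Convergence Proof for Stochastic Adaptive Optimization with Dithers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive optimization with dithers runs gradient descent on a model that is being identified from perturbed inputs. Xie, Liang, Wang, Yin, and Chen proved its convergence using Guo's stability theory for random matrix products and the Lai–Wei bound for least squares. This paper gives a short proof that needs neither. The main step shows that a sufficiently high power of the estimation error contracts, over each block of data, by the very factor that appears in the excitation condition. For noise-free observations, under the original excitation and Lipschitz conditions, we recover the almost sure $O(1/k)$ rate for convex level-bounded costs and exponential convergence for strongly convex costs. For strongly convex costs and martingale difference noise with bounded conditional moments of order above two, the squared error is $O(\log k/k)$, provided the regressor map is locally bounded and the information matrix grows at least linearly. The original proof uses this growth condition, although its theorem does not list it.**

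***Index Terms*—Adaptive optimization, identification, stochastic dither, normalized LMS, random matrix products**

## I. Introduction

Optimizing a physical system requires a model, and the parameters of that model must often be learned while the system runs. An input that settles at the optimum may stop carrying information about those parameters. Xie, Liang, Wang, Yin, and Chen [1] addressed this by adding a random dither to the input and coupling gradient descent with an online estimator. Their main theorems give an $O(1/k)$ rate under convexity, an exponential rate under strong convexity, and an $O(\log k/k)$ rate under strong convexity with measurement noise.

Much of the difficulty lies in two results that [1] imports. The first is Guo's stability theorem [2] for the normalized least mean squares (LMS) algorithm. Its proof estimates a block product, passes to an auxiliary scalar sequence, and compares scalar sequences through separate lemmas for conditioning and rescaling. These steps are needed because the excitation level is random and may vanish. The recent analysis of momentum LMS in [4] assumes instead a fixed positive lower bound on that level. The second imported result is the least squares (LS) bound of Lai and Wei [3].

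On the optimization side, Ahmadi and Shanbhag [5] studied gradient descent with a deterministically learned parameter, obtaining an $O(1/k)$ rate for averaged iterates on a compact set. Our treatment of this side uses standard ideas: the inexact descent inequality of Friedlander and Schmidt [6], and the bound of the optimality gap by the gradient norm, as in Nesterov [7]. See [8] for a recent account of inexact gradient methods.

The contributions of this paper are as follows.

1) The LMS stability theorem is proved from one deterministic inequality and one use of the Cauchy–Schwarz inequality. The simplifying step is to raise the error to a high power, which removes the auxiliary sequence and both comparison lemmas.
2) Both noise-free convergence theorems of [1] then follow in a few lines from a single descent inequality. They hold under the original excitation, Lipschitz, and convexity conditions, for every step size $\mu\le 1/L$, where $L$ is the Lipschitz constant.
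3) The noisy theorem is proved without the Lai–Wei bound, for locally bounded regressor maps and under the linear growth of information used in [1].

Section II states the problem. Sections III and IV treat noise-free and noisy observations, and Section V concludes. The proofs for the optimization variable are in the Appendix. The four theorems are numbered as in [1].

## II. Problem Formulation

The system is $x=\phi^\top(u)\theta$, with input $u\in\mathbb R^m$, state $x\in\mathbb R^n$, and unknown parameter $\theta\in\mathbb R^s$. For a performance index $f$, put
$$J_1(u,\vartheta)=f(u,\phi^\top(u)\vartheta),\qquad J(u)=J_1(u,\theta).$$
The goal is to find a minimizer $u^*$ of $J$.

**Algorithm 1** ([1]). At each time $k\ge0$, apply the input $v_k=u_k+\delta_k$, observe $x_k$, update the estimate $\theta_k$, and set
$$u_{k+1}=u_k-\mu\nabla_uJ_1(u_k,\theta_k).\tag{1}$$

Each dither $\delta_k$ is uniform on $(-\delta,\delta)^m$ and independent of the past. The initial values may be random, provided $\mathbb E\|u_0\|^2+\mathbb E\|\theta_0\|^4<\infty$. We write
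$$\phi_k=\phi(v_k),\qquad \widetilde\theta_k=\theta_k-\theta,\qquad e_k=\|\widetilde\theta_k\|,$$
$$r_k=\|u_k-u^*\|,\qquad \Delta_k=J(u_k)-J(u^*),\qquad g_k=\nabla J(u_k).$$
Norms are Euclidean or spectral, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. In statements holding with probability one (w.p.1), implied constants may depend on the sample path.

The Lipschitz condition is that, for all $u,u'$ and all possible estimates $\vartheta$,
$$\|\nabla J(u)-\nabla J(u')\|\le L\|u-u'\|,\qquad \|\nabla_uJ_1(u,\vartheta)-\nabla J(u)\|\le L\|\vartheta-\theta\|.\tag{2}$$

*Remark 2.1:* In [1] this hypothesis is worded in terms of $\nabla_uf$. Condition (2) is the form given in Remark 3.5 there and used in its proofs. A condition on the partial derivative of $f$ alone would not suffice: for $f=|x|^{3/2}$, $x=\theta u$, and $\theta_k\equiv\theta=1$, the point $u_0=(3\mu/4)^2$ has period two under (1).

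## III. Adaptive Optimization without Measurement Noise

Here $x_k=\phi_k^\top\theta$, and the estimator is normalized LMS with step size $\eta\in(0,1)$:
$$\theta_{k+1}=\theta_k+\eta\,\frac{\phi_k(x_k-\phi_k^\top\theta_k)}{1+\|\phi_k\|^2}.\tag{3}$$
Its error satisfies
$$\widetilde\theta_{k+1}=(I-\eta A_k)\widetilde\theta_k,\qquad A_k=\frac{\phi_k\phi_k^\top}{1+\|\phi_k\|^2},\qquad 0\le A_k\le I.$$
Let $\Phi(k,i)=(I-\eta A_k)\cdots(I-\eta A_{i+1})$, with $\Phi(i,i)=I$. Every factor has norm at most one.

### A. Convergence analysis of $\theta_k$

We use the excitation condition of [1], which is due to Guo [2].

*Assumption 3.1:* The sequence $\{\phi_k\}$ is adapted to a filtration $\{\mathcal F_k\}$. There are an integer $h\ge1$ and constants $M\ge1$, $\lambda\in(0,1)$ such that, with
$$S_j=\frac1{h+1}\sum_{i=jh+1}^{(j+1)h}A_i,\qquad \lambda_j=\lambda_{\min}\big(\mathbb E[S_j\mid\mathcal F_{jh}]\big),$$
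we have
$$\mathbb E\prod_{j=a+1}^{b}(1-\lambda_j)\le M\lambda^{b-a},\qquad b>a\ge0.\tag{4}$$

Since $0\le\lambda_j\le h/(h+1)$, the products in (4) are positive. In particular, excluding $\lambda=0$ loses nothing.

*Lemma 3.1:* Let $A_1,\dots,A_h$ be any symmetric matrices with $0\le A_j\le I$, and let $S=\frac1{h+1}\sum_jA_j$. If $q\ge h(h+1)/\eta$, then every unit vector $y$ satisfies
$$\|(I-\eta A_h)\cdots(I-\eta A_1)y\|^q\le1-y^\top Sy.\tag{5}$$

*Proof:* Put $B_j=\eta A_j$, $y_0=y$, $y_j=(I-B_j)y_{j-1}$, and $t_j=\|B_j^{1/2}y_{j-1}\|$. Since $\|B_j^{1/2}\|\le1$,
$$\|y_j-y_{j-1}\|\le t_j,\qquad \|y_{j-1}\|^2-\|y_j\|^2=2t_j^2-\|y_j-y_{j-1}\|^2\ge t_j^2.$$
Thus $\sum_jt_j^2\le D:=1-\|y_h\|^2$, and
$$\|B_j^{1/2}y\|\le t_j+\|y-y_{j-1}\|\le t_1+\dots+t_j\le\sqrt{jD}.$$
Let $\sigma=y^\top Sy$. Squaring and summing over $j$ gives $\eta(h+1)\sigma\le h(h+1)D/2$, so $(h+1)\sigma\le qD/2$. Also $1-\sigma\ge1/(h+1)$. Therefore
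$$-\log(1-\sigma)\le\frac{\sigma}{1-\sigma}\le(h+1)\sigma\le\frac{qD}2,$$
and $\|y_h\|^q=(1-D)^{q/2}\le\exp(-qD/2)\le1-\sigma$. ∎

*Theorem 3.1:* Let Assumption 3.1 hold, let $p\ge1$, and put $q=\max\{2p,\ h(h+1)/\eta\}$. Then
$$\|\Phi(k,i)\|_{L_p}\le sM^{1/q}\lambda^{(k-i-2h)/(hq)},\qquad k\ge i\ge0.\tag{6}$$

*Proof:* Let $a=\lfloor i/h\rfloor$ and $b=\lfloor k/h\rfloor-1$, so that $b-a>(k-i)/h-2$. If $b\le a$, the right side of (6) exceeds one and there is nothing to prove. Otherwise $\|\Phi(k,i)\|\le\|\Phi((b+1)h,(a+1)h)\|$.

Fix a unit vector $y$. For $j\ge a+1$ put
$$z_j=\Phi(jh,(a+1)h)y,\qquad \Pi_j=\prod_{l=a+1}^j(1-\lambda_l),$$
and let $\Pi_a=1$. Both $z_j$ and $\Pi_j$ are $\mathcal F_{jh}$-measurable. Apply (5) in the direction of $z_j$ and take conditional expectations:
$$\mathbb E\big[\|z_{j+1}\|^q\mid\mathcal F_{jh}\big]\le(1-\lambda_j)\|z_j\|^q.$$
Dividing by $\Pi_j$ and iterating gives $\mathbb E[\|z_{b+1}\|^q/\Pi_b]\le1$. By the Cauchy–Schwarz inequality and (4),
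$$\big(\mathbb E\|z_{b+1}\|^{q/2}\big)^2\le\mathbb E\big[\|z_{b+1}\|^q/\Pi_b\big]\,\mathbb E\Pi_b\le M\lambda^{b-a}.$$
Since $p\le q/2$, we obtain $\|z_{b+1}\|_{L_p}\le(M\lambda^{b-a})^{1/q}$. Summing over the $s$ coordinate vectors $y$ proves (6). ∎

*Remark 3.1:* Theorem 3.1 contains Theorem 3.1 of [1], because its exponent $1/(hq)$ is at least the exponent $\eta/[4h(1+h)^3\max\{2,p\}]$ stated there.

Telescoping block estimates like the first half of Lemma 3.1 are classical in LMS analysis [2], and occur for projections in [9]. Normalizing by a product and applying Cauchy–Schwarz is also an idea from [2]. What we add is the power $q$. It makes the contraction factor exactly $1-\lambda_j$, so that (4) applies directly to the error itself.

For $k\ge1$ we have $e_k\le\|\Phi(k-1,0)\|e_0$. Taking $p=4$ in (6) gives
$$\mathbb Ee_k^2\le\|\Phi(k-1,0)\|_{L_4}^2\|e_0\|_{L_4}^2=O(\gamma^k),$$
where $\gamma=\lambda^{2/(hq)}$ and $q=\max\{8,h(h+1)/\eta\}$. Hence
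$$K_\rho:=\sum_{k\ge0}\rho^{-k}e_k^2\quad\text{satisfies}\quad\mathbb EK_\rho<\infty\quad\text{for every }\rho\in(\gamma,1).\tag{7}$$
This is the only property of the estimator needed below.

### B. Convergence analysis of $u_k$

The following inequality (compare [6]) holds for any estimator.

*Lemma 3.2:* Under (2), if $0<\mu\le1/L$, then
$$\Delta_{k+1}\le\Delta_k-\frac\mu2\|g_k\|^2+\frac L2e_k^2.\tag{8}$$

*Proof:* Let $\widehat g_k=\nabla_uJ_1(u_k,\theta_k)$. The Lipschitz continuity of $\nabla J$ and $\mu L\le1$ give
$$\Delta_{k+1}-\Delta_k\le-\mu\langle g_k,\widehat g_k\rangle+\frac\mu2\|\widehat g_k\|^2=-\frac\mu2\|g_k\|^2+\frac\mu2\|\widehat g_k-g_k\|^2.$$
The last term is at most $\mu L^2e_k^2/2\le Le_k^2/2$. ∎

*Assumption 3.2:* Condition (2) holds, $J$ is convex, and every set $\{u:J(u)\le C\}$ is bounded.

*Theorem 3.2:* Under Assumptions 3.1 and 3.2, for every $0<\mu\le1/L$, Algorithm 1 with (3) satisfies
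$$J(u_k)-J(u^*)=O(1/k)\quad\text{w.p.1}.$$

*Assumption 3.3:* Condition (2) holds, and $J$ is strongly convex: for some $c>0$ and all $u,u'$,
$$J(u')\ge J(u)+\langle\nabla J(u),u'-u\rangle+\tfrac c2\|u'-u\|^2.$$

*Theorem 3.3:* Let Assumptions 3.1 and 3.3 hold, and let $0<\mu\le1/L$. For every $\rho\in(\gamma,1)$ with $\rho\ge1-\mu c$, there is an integrable random variable $Z$ such that Algorithm 1 with (3) satisfies
$$\|u_k-u^*\|^2\le Z\rho^k,\qquad k\ge0.$$
In particular, $u_k\to u^*$ exponentially fast, both in mean square and w.p.1.

Both theorems are proved in the Appendix.

*Remark 3.2:* The almost sure conclusions remain true if the second bound in (2) has an extra factor $1+\|u-u^*\|$, as happens for an affine system with quadratic cost. Indeed, smoothness and convexity give
$$\|g_k\|^2\le2L\Delta_k\le2L\langle g_k,u_k-u^*\rangle,$$
so $\|u_k-\mu g_k-u^*\|\le r_k$. It follows that $1+r_{k+1}\le(1+e_k)(1+r_k)$. Since $\sum e_k<\infty$ w.p.1 by (7), $R=\sup_kr_k$ is finite. The pathwise proofs then apply with $(1+R)e_k$ in place of $e_k$.

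## IV. Adaptive Optimization with Measurement Noise

Now $x_k=\phi_k^\top\theta+d_k$. For a positive definite matrix $P_0$, the LS estimator is
$$\theta_{k+1}=\theta_k+V_{k+1}^{-1}\phi_k(x_k-\phi_k^\top\theta_k),\qquad V_k=P_0^{-1}+\sum_{j<k}\phi_j\phi_j^\top.\tag{9}$$
By the matrix inversion lemma, this is recursion (31) of [1] with $P_k=V_k^{-1}$.

### A. Convergence analysis of $\theta_k$

*Assumption 4.1:* For a filtration $\{\mathcal F_k\}$, the noise $d_k$ is $\mathcal F_k$-measurable, $\phi_k$ is $\mathcal F_{k-1}$-measurable, and $\mathbb E[d_k\mid\mathcal F_{k-1}]=0$. For some $\beta>2$,
$$\sup_k\mathbb E[\|d_k\|^\beta\mid\mathcal F_{k-1}]<\infty\quad\text{w.p.1}.$$

The indexing says that the regressor is determined before the noise, as the Lai–Wei bound invoked in [1] also requires.

Multiplying (9) by $V_{k+1}$ gives $V_{k+1}\widetilde\theta_{k+1}=V_k\widetilde\theta_k+\phi_kd_k$. Hence
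$$V_k\widetilde\theta_k=P_0^{-1}\widetilde\theta_0+\sum_{j<k}\phi_jd_j.\tag{10}$$
Take the inner product with $\widetilde\theta_k$. The Cauchy–Schwarz inequality then yields
$$\lambda_{\min}(V_k)\,e_k^2\le\widetilde\theta_k^\top V_k\widetilde\theta_k\le\widetilde\theta_0^\top P_0^{-1}\widetilde\theta_0+\sum_{j<k}\|d_j\|^2.\tag{11}$$

We will use (11) to show that the closed loop is bounded. After that, (10) can be estimated directly, as in the classical well-conditioned case [10]. The sums are controlled by the following standard fact.

*Lemma 4.1:* Let $p>1$, and let $\xi_k$ be adapted random vectors with finite conditional $p$th moments and $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$. Almost surely on the event $\{\sup_k\mathbb E[\|\xi_k\|^p\mid\mathcal F_{k-1}]<\infty\}$, the sum $\sum_{j<k}\xi_j$ is $o(k)$, and it is $O(\sqrt{k\log k})$ if $p>2$.

*Proof:* Multiply $\xi_k$ by the indicator of $\{\mathbb E[\|\xi_k\|^p\mid\mathcal F_{k-1}]\le N\}$. On each path in the stated event, this changes nothing once the integer $N$ is large. We may therefore assume $\mathbb E\|\xi_k\|^p\le N$.

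Burkholder's inequality [11] is the first bound in
$$\mathbb E\max_{k\le T}\Big\|\sum_{j<k}\xi_j\Big\|^p\le C\,\mathbb E\Big(\sum_{j<T}\|\xi_j\|^2\Big)^{p/2}\le CNT^{\kappa p},\qquad\kappa=\max\{\tfrac12,\tfrac1p\},$$
where $C$ depends only on $p$ and the dimension. For $\nu>1/p$ and $T=2^i$, the maximum of the norms exceeds $T^\kappa i^\nu$ with probability at most $CNi^{-\nu p}$. By the Borel–Cantelli lemma, the sum is $O(k^\kappa(\log k)^\nu)$. Take $\nu=1$, or $\nu=1/2$ when $p>2$. ∎

### B. Convergence analysis of $u_k$

Define the excitation event
$$\mathcal E=\Big\{\liminf_{k\to\infty}\lambda_{\min}(V_k)/k>0\Big\}.$$

*Theorem 4.1:* Let Assumptions 3.3 and 4.1 hold, let $\phi$ be bounded on bounded sets, and let $0<\mu\le1/L$. Then, almost surely on $\mathcal E$, Algorithm 1 with (9) satisfies
$$\|\theta_k-\theta\|^2=O(\log k/k),\qquad\|u_k-u^*\|^2=O(\log k/k).$$

*Proposition 4.1:* Suppose that $\phi$ is continuous and that, for every $w\ne0$, the function $\phi^\top(\cdot)w$ does not vanish identically on any nonempty open set. Then $\mathcal E$ holds almost surely on the event that $\{u_k\}$ is bounded.

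The proofs are in the Appendix.

*Remark 4.1:* Theorem 4.1 of [1] lists no excitation hypothesis, and we do not prove it in that unrestricted form. Its proof starts from the estimate $e_k^2=O(\log k/k)$, equation (36) there. That estimate is derived in [1] for three classes of regressors, by establishing $\mathcal E$ with the boundedness of the inputs taken as given. The classes are $\phi(u)=u$, $\phi^\top(u)=[u^\top,1]$, and smooth $\phi$ with Jacobian of rank $s$.

Differentiating $\phi^\top(\cdot)w$ shows that all three satisfy the hypothesis of Proposition 4.1, so these cases are covered here. Moreover, implication (13) below gives the rate for $u_k$ whenever that estimate holds, whatever the reason.

## V. Concluding Remarks

The noise-free theorems of [1] follow from two elementary inequalities: the block contraction (5) and the descent inequality (8). With noise, (8) also converts a crude bound on the LS error into boundedness of the closed loop, and a standard martingale estimate then gives the rate. We have not addressed excitation that grows more slowly than linearly, for which the general bound of [3] remains the appropriate tool.

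## VI. Appendix

**Proof of Theorem 3.2:** By (7), $\sum_k(k+1)^2e_k^2<\infty$ w.p.1. Fix such a sample path. Summing (8) shows that $\Delta_k$ is bounded, so $R=\sup_kr_k<\infty$ by level boundedness. Convexity gives $\Delta_k\le R\|g_k\|$, and therefore
$$\frac{2\Delta_k}{k+1}\le\frac\mu2\|g_k\|^2+\frac{2R^2}{\mu(k+1)^2}.$$
Insert this into (8) and multiply by $k(k+1)$:
$$k(k+1)\Delta_{k+1}\le(k-1)k\Delta_k+\frac{2R^2}\mu+\frac L2k(k+1)e_k^2.$$
Telescoping yields $(k-1)k\Delta_k\le2R^2k/\mu+O(1)$, so $\Delta_k=O(1/k)$. ∎

**Proof of Theorem 3.3:** Strong convexity gives $\frac c2r_k^2\le\Delta_k\le\frac1{2c}\|g_k\|^2$. Thus (8) becomes
$$\Delta_{k+1}\le(1-\mu c)\Delta_k+\frac L2e_k^2.\tag{12}$$
Replace $1-\mu c$ by $\rho$, divide by $\rho^{k+1}$, and sum. This gives $\rho^{-k}\Delta_k\le\Delta_0+LK_\rho/(2\rho)$. Take $Z=(2\Delta_0+LK_\rho/\rho)/c$, which is integrable by (7) and $\Delta_0\le Lr_0^2/2$. ∎

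**Proof of Theorem 4.1:** Inequality (12) holds for any estimator. For positive numbers $w_k$ with $w_{k+1}/w_k\to1$, it implies on each path that
$$e_k^2=O(w_k)\quad\Longrightarrow\quad r_k^2=O(w_k).\tag{13}$$
Indeed, $y_k=\Delta_k/w_k$ satisfies $y_{k+1}\le(1-\mu c/2)y_k+O(1)$ for large $k$, and so is bounded.

Apply Lemma 4.1 to $\|d_k\|^2-\mathbb E[\|d_k\|^2\mid\mathcal F_{k-1}]$ with $p=\beta/2$. It gives $\sum_{j<k}\|d_j\|^2=O(k)$ w.p.1. On $\mathcal E$, inequality (11) therefore shows that $e_k$ is bounded. By (13) with $w_k=1$, the sequence $u_k$ is bounded, and hence so is $\phi_k$.

Lemma 4.1 now applies to $\phi_kd_k$ with $p=\beta$. The right side of (10) is thus $O(\sqrt{k\log k})$, and $e_k^2=O(\log k/k)$ on $\mathcal E$. Finally, apply (13) with $w_k=\log(k+2)/(k+2)$. ∎

**Proof of Proposition 4.1:** By hypothesis, the matrix
$$G(u)=\mathbb E[\phi(u+\delta_0)\phi^\top(u+\delta_0)]$$
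is continuous and positive definite for every $u$. The matrices $\phi_k\phi_k^\top-G(u_k)$ are martingale differences for the filtration generated by the initial values, dithers, and noises. Their conditional second moments are bounded on every path where $\{u_k\}$ is bounded.

On that event, Lemma 4.1 gives $V_k=\sum_{j<k}G(u_j)+o(k)$ almost surely. Compactness gives $\inf_j\lambda_{\min}(G(u_j))>0$, and $\mathcal E$ follows. ∎
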